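\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{microtype}
\usepackage{cite}
\usepackage[left=1.3in,right=1.3in]{geometry}
\usepackage{hyperref}

\newcommand{\n}[1]{\overline{#1}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\diff}{\mathrm{diff}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\enc}[1]{\widehat{#1}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Hitting}{\textnormal{\textsc{Hitting}}}
\newcommand{\HittingRes}{\textnormal{\textsc{Hitting Res}}}
\let\epsilon=\varepsilon

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Do Hitting Formulas Need Counting?\\[0.3em]
\large Polynomial Resolution Refutations after Tseitin Encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

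\begin{document}

\maketitle

\begin{abstract}
A CNF formula is hitting if any two of its clauses contain a
complementary pair of literals. Such a formula can be tested for
satisfiability by counting its falsifying assignments. Peitl and Szeider
asked whether hitting formulas, like other formulas that yield to
counting, are hard for resolution, and how they fare in other proof
systems. Polynomial-size refutations have since been found in Extended
Frege, in $\mathsf{TC}^0$-Frege, and in Nullstellensatz with dual
variables. All of these systems can count.

We show that this ability is not needed. Convert an unsatisfiable hitting
formula to 3-CNF by the Tseitin encoding, writing each clause as a chain
of binary disjunctions along one common order of the variables. The
encoded formula always has a polynomial-size resolution refutation, and
one can be constructed in polynomial time. It follows that the original
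formula has a polynomial-size refutation whose lines are DNFs, and that
bounded-depth Frege polynomially simulates the proof system \Hitting. For
every fixed $d$, the upper bounds extend to unsatisfiable formulas in
which no assignment falsifies more than $d$ clauses.
\end{abstract}

\section{Introduction}

The assignments that falsify a clause form a subcube of the Boolean cube.
A formula in conjunctive normal form (CNF) is called \emph{hitting} if
the subcubes of its clauses are pairwise disjoint, and then it is
unsatisfiable exactly when they tile the cube. As Iwama~\cite{Iwama89}
observed, this can be tested by adding up volumes: a hitting formula $F$
is unsatisfiable precisely if $\sum_{C\in F}2^{-|C|}=1$.

Arguments of this kind are a classical source of hardness in proof
complexity. The pigeonhole principle and Tseitin's parity formulas are
both refuted by a one-line count, yet they require exponential size in
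resolution~\cite{Haken85,Urquhart87} and even in Frege systems of any
fixed depth~\cite{Ajtai94,PBI93,KPW95,BenSasson02}. Peitl and
Szeider~\cite{PeitlSzeider23} asked whether hitting formulas are hard for
resolution too. They reduced the question to irreducible formulas and
computed shortest refutations of small instances, which turned out to be
nearly as long as those of the hardest formulas with the same number of
clauses. They closed by asking about other proof systems.

Filmus, Hirsch, Riazanov, Smal, and Vinyals~\cite{FHRSV24} turned hitting
formulas into a proof system, \Hitting. They proved that unsatisfiable
hitting formulas have tree-like resolution refutations of
quasi-polynomial size, and not always of polynomial size. For a
polynomial bound they needed Extended Frege, and they asked for the
weakest system that suffices. Uezato and Sonoda~\cite{UezatoSonoda26}
recently obtained a polynomial bound in $\mathsf{TC}^0$-Frege, and
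Braulov, Filmus, and Smal~\cite{BFS26} in unary Nullstellensatz with dual
variables; the latter also identified \Hitting{} with a fragment of that
system. All three polynomial bounds are proved by verifying an algebraic
identity, namely that the indicator functions of the subcubes sum to~$1$.
They work equally well when the summands carry signs. But with signs,
such identities give short refutations of the bijective pigeonhole
principle~\cite[Section~7]{BFS26}, so these arguments cannot be carried
out as they stand in bounded-depth Frege.

Must a proof system be able to count, then, in order to refute hitting
formulas efficiently? We show that it need not. Sort the literals of
every clause by one common order of the variables, view the clause as a
chain of binary disjunctions, and introduce a variable for each gate.
This is the Tseitin encoding~\cite{Tseitin68}, and it produces a 3-CNF of
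linear size. Our main result (Theorem~\ref{thm:main}) is that
\emph{the encoding of every unsatisfiable hitting formula has a
resolution refutation of polynomial size, which can be constructed in
polynomial time}. The order is arbitrary, and there is no restriction on
the length of the clauses. The same holds, for every fixed $d$, if each
assignment is allowed to falsify up to $d$ clauses.

The auxiliary variables can be traded for conjunctions. An unsatisfiable
hitting formula with $m$ clauses of length at most $w$ has a refutation
of size $m^{O(1)}$ in $\Res(w)$, resolution over $w$-DNFs, where the
exponent does not depend on $w$ (Corollary~\ref{cor:resw}). Hence
bounded-depth Frege, already with lines of depth two, polynomially
simulates \Hitting{} and its extensions $\Hitting[d]$, for fixed $d$, and
\HittingRes{} (Corollary~\ref{cor:simulation}). We prove no new bound for
resolution on the unencoded formula. What our theorem says about it is
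that any superpolynomial hardness disappears under a routine change of
encoding. The pigeonhole principle and the parity formulas, in contrast,
stay exponentially hard after the same change.

The refutation is a compressed truth table. For a word $a\in\{0,1\}^t$,
consider the statement that $F$ is false when its first $t$ variables are
overwritten with $a$. After the encoding, this statement is a single
clause. It is trivial if $a$ assigns all the variables, it contradicts
$F$ if $a$ is empty, and it follows from the statements for $a0$ and
$a1$. So it is enough to find, for each $t$, polynomially many words
whose statements quickly imply that of any other word. In the identity
test of Raz and Shpilka~\cite{RazShpilka05}, on which the Extended Frege
proof is based, a linear basis plays this part.

We replace linear dependence with a local rule, the \emph{flip}
(Section~\ref{sec:flips}). Suppose that an assignment satisfies a hitting
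formula, and that each of many single-bit changes falsifies some clause.
Then one of these clauses must mention a large share of the changed bits,
for otherwise two changes could be made together and would falsify two
clauses at once. The rule resembles the majority rule of Gopalan, Nisan,
Servedio, Talwar, and Wigderson~\cite{GNSTW16}, which recovers a function
of low sensitivity from its values on a Hamming ball. A ball will not do
here. Long clauses can make the sensitivity large, and even a ball of
logarithmic radius has superpolynomial size. In
Section~\ref{sec:families} we construct a substitute of polynomial size
with the help of online prediction and an entropy argument, and in
Section~\ref{sec:compression} we show that every word can be derived from
it by polynomially many flips. Section~\ref{sec:results} assembles the
refutation.

\section{Preliminaries}

We write $[t]=\{1,\dots,t\}$. Logarithms are binary unless a base is
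given. If $\mu$ is a probability distribution on a finite set $V$ and $S$
is any set, then $\mu(S)$ means $\mu(S\cap V)$. The empty set carries no
distribution, so a condition on all distributions on it holds vacuously.

\subsection{Formulas}

A \emph{literal} is a variable or its negation, and $\n{\ell}$ is the
complement of the literal $\ell$. A \emph{clause} is a finite set of
literals without a complementary pair, $\bot$ is the empty clause, and a
\emph{formula} is a finite set of clauses. Clauses $C$ and $C'$
\emph{clash} on a variable if one of them contains it and the other
contains its negation.

\begin{definition}
Let $d\geq1$. A formula is \emph{$d$-hitting} if among any $d+1$ of its
clauses there are two that clash. A $1$-hitting formula is called
\emph{hitting}.
\end{definition}

Equivalently, no assignment falsifies more than $d$ clauses. For example,
a union of $d$ hitting formulas is $d$-hitting. An unsatisfiable hitting
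formula is minimally unsatisfiable, and so it has fewer variables than
clauses~\cite{AharoniLinial86}.

Throughout the paper $d$ is a constant, and $F$ is a $d$-hitting formula
with $m\geq1$ clauses whose variables $x_1,\dots,x_n$ are listed in an
arbitrary fixed order. We put
\[
  N=m+n+1,\qquad q=d+1,\qquad \epsilon=\frac{1}{4q^2}.
\]
\emph{Polynomial} means at most $N^{O(1)}$, and all constants hidden in
$O(\cdot)$ depend only on $d$.

\subsection{Resolution and the Tseitin Encoding}

The \emph{resolution rule} derives the clause $A\cup A'$ from
$A\cup\{\ell\}$ and $A'\cup\{\n{\ell}\}$. A \emph{refutation} of a
formula is a derivation of $\bot$ from its clauses, and its \emph{length}
is the number of clauses in it. For convenience we also allow
\emph{weakening}, which adds literals to a clause. It is standard that
weakening can be removed from a refutation in polynomial time without
increasing the length.

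\begin{definition}\label{def:encoding}
Let $C=\{\ell_1,\dots,\ell_w\}\in F$, with the literals sorted by the
order of the variables. Take new variables $s_{C,0},\dots,s_{C,w}$, the
unit clauses $\{s_{C,0}\}$ and $\{\n{s_{C,w}}\}$, and for each $j\in[w]$
the clauses
\[
  \{\n{s_{C,j-1}},\ell_j,s_{C,j}\},\qquad
  \{s_{C,j-1},\n{\ell_j}\},\qquad
  \{s_{C,j-1},\n{s_{C,j}}\}.
\]
The \emph{Tseitin encoding} $\enc{F}$ consists of these clauses for all
$C\in F$.
\end{definition}

The displayed clauses express
$s_{C,j-1}\leftrightarrow(\ell_j\vee s_{C,j})$, so $s_{C,j}$ stands for
$\ell_{j+1}\vee\dots\vee\ell_w$. We will use both directions of this
equivalence.

\subsection{Words}

A \emph{word} is a string $a\in\{0,1\}^t$ of length $|a|=t\leq n$, which
we read as the partial assignment $x_1\mapsto a_1,\dots,x_t\mapsto a_t$.
For $S\subseteq[t]$, the word $a^S$ is $a$ with the bits in $S$
complemented, and $a^v$ is short for $a^{\{v\}}$. If $|a|\leq|b|$, we put
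$\diff(a,b)=\{\,i\leq|a| \mid a_i\neq b_i\,\}$.

For $C\in F$, let $\pos(C)$ be the set of \emph{positions} $i$ such that
$C$ contains a literal on $x_i$. Let $\sat(C,a)$ be the set of those
$i\in\pos(C)$ with $i\leq|a|$ for which $a$ satisfies this literal. We
say that $C$ \emph{survives} $a$ if $\sat(C,a)=\emptyset$. Adapting a
term of Paturi, Pudl\'ak, and Zane~\cite{PPZ99}, we call $C$
\emph{critical} for $(a,v)$ if $\sat(C,a)=\{v\}$. A clause that is
critical for $(a,v)$ survives $a^v$. Conversely, a clause that survives
$a^v$ either survives $a$ or is critical for $(a,v)$.

\section{Branching and Flipping}\label{sec:flips}

For $C\in F$ and $0\leq t\leq n$, let $e_{C,t}$ be the literal
$\n{s_{C,j}}$ with $j=|\pos(C)\cap[t]|$. It says that all literals of $C$
beyond position $t$ are false. To a word $a$ we attach the clause
\[
  K(a)=\{\,e_{C,|a|} \mid C\in F \text{ survives } a\,\}.
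\]
Thus $K(a)$ says that $F$ is false when its first $|a|$ variables are
overwritten with $a$. We begin with the routine derivations.

\begin{lemma}\label{lem:basic}
Each of the following clauses has a derivation of polynomial length from
$\enc{F}$ and the premises indicated.
\begin{enumerate}[(i)]
\item $K(a)$, if $F$ is unsatisfiable and $|a|=n$.
\item $K(a)$ from $K(a0)$ and $K(a1)$, if $|a|<n$.
\item $\bot$ from $K(a)$, if $a$ is the empty word.
\item $\{\n{e_{C,t}},\n{e_{C',t}}\}$, if $C,C'\in F$ clash on some $x_i$
  with $i>t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Some $C\in F$ survives $a$, and $\{e_{C,n}\}$ is a clause of
$\enc{F}$. Weaken it.

(ii) Let $t=|a|$ and $b\in\{0,1\}$, and let $\ell$ be the literal on
$x_{t+1}$ that $b$ falsifies. If $C$ survives $ab$, then it survives $a$,
and either $e_{C,t+1}=e_{C,t}$, or $\ell\in C$ and $\enc{F}$ contains
$\{e_{C,t},\ell,\n{e_{C,t+1}}\}$. So $K(ab)$ yields $K(a)\cup\{\ell\}$ by
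at most $m$ resolution steps and a weakening. Do this for both values of
$b$ and resolve on $x_{t+1}$.

(iii) Resolve with the unit clauses $\{s_{C,0}\}$.

(iv) Let $\ell\in C$ and $\n{\ell}\in C'$ be the literals on $x_i$. The
binary clauses of $\enc{F}$ give $\{\n{e_{C,t}},\n{\ell}\}$ and
$\{\n{e_{C',t}},\ell\}$ in at most $n$ steps each. Resolve these two.
\end{proof}

Parts (i)--(iii) already give a refutation that runs through all words.
The next definition provides the shortcuts.

\begin{definition}
A set $V\subseteq[|a|]$ is \emph{spread} at the word $a$ if there is a
probability distribution $\mu$ on $V$ such that
$\mu(\pos(C))\leq\epsilon$ for every $C\in F$ that is critical for some
$(a,v)$ with $v\in V$. In this case, the inference of $a$ from the words
$a^v$, $v\in V$, is called a \emph{flip}.
\end{definition}

To see why flips are sound, let $V$ be spread at $a$, and let $z$ assign
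the remaining variables. Suppose that $az$ satisfies $F$, while each
$a^vz$ with $v\in V$ falsifies a clause $C_v$. Then $C_v$ is critical for
$(a,v)$. Draw $v_1,\dots,v_q$ independently from $\mu$. The probability
that $v_\beta\in\pos(C_{v_\alpha})$ for some $\alpha\neq\beta$ is at most
$q(q-1)\epsilon<1$. If this does not happen, then complementing all $q$
bits at once falsifies $q$ distinct clauses, which is impossible in a
$d$-hitting formula.

\begin{example}
Some condition on $V$ is necessary. The word $000$ satisfies the hitting
formula $\{\{\n{x_1},x_2\},\{\n{x_2},x_3\},\{\n{x_3},x_1\}\}$, and none of
its three neighbours does. Here each critical clause mentions two of the
three positions, and $[3]$ is not spread at $000$.
\end{example}

\subsection{Flips in Resolution}

The soundness argument is itself a count, but a very rough one, and
sampling reduces it to $r=O(\log N)$ positions. Recording an exact
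counter for each of them would still take $2^{\Theta(r\log r)}$ clauses.
We therefore count recursively. Where many counters are needed we keep
them at low precision, and the precision rises only as their number
falls.

\begin{lemma}\label{lem:flip}
If $V$ is spread at $a$, then $K(a)$ has a derivation of polynomial
length from $\enc{F}$ and the clauses $K(a^v)$, $v\in V$.
\end{lemma}
\begin{proof}
Write $t=|a|$ and $e_C=e_{C,t}$. We first derive all the binary clauses
of Lemma~\ref{lem:basic}(iv) for this $t$.

\smallskip\noindent\textbf{Sampling.}
Let $\mu$ witness that $V$ is spread, and let $G$ be the set of clauses
that are critical for some $(a,v)$ with $v\in V$. Let $r=2^L$ be the
least power of two with $r\geq2\epsilon^{-1}\log N$. Choose
$v_1,\dots,v_r\in V$ one at a time, with repetitions allowed, each time
minimising $\sum_{C\in G}2^{y(C)}$, where $y(C)$ is the number of choices
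so far that lie in $\pos(C)$. A choice drawn from $\mu$ would multiply
this sum by at most $1+\epsilon$ in expectation. So in the end every
$C\in G$ has
\begin{equation}\label{eq:sample}
  y(C)\leq\log m+r\log(1+\epsilon)
      \leq\tfrac12\epsilon r+\tfrac32\epsilon r=2\epsilon r.
\end{equation}
Let $G_i$ be the set of clauses that are critical for $(a,v_i)$. For
nonempty $I\subseteq[r]$, let $\delta(C,I)$ be the fraction of indices
$i\in I$ with $v_i\in\pos(C)$.

\smallskip\noindent\textbf{Boxes and tables.}
For $0\leq l\leq L$, cut $[r]$ into $2^l$ intervals of equal length. A
\emph{box} of level $l$ is a product $R=I_1\times\dots\times I_q$ of such
intervals. For $\alpha\in[q]$ put
\[
  \lambda_\alpha(C,R)=\sum_{\beta\neq\alpha}\delta(C,I_\beta).
\]
A \emph{table} $\pi$ for $R$ assigns to each pair $(\alpha,i)$ with
$\alpha\in[q]$ and $i\in I_\alpha$ a number $\pi(\alpha,i)\in[0,1]$ that
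is a multiple of $1/(q2^{l+2})$, in such a way that
\begin{equation}\label{eq:table}
  \sum_{\alpha\in[q]}\frac{1}{|I_\alpha|}\sum_{i\in I_\alpha}\pi(\alpha,i)
  \;\geq\;1-2^{-l-1}.
\end{equation}
A box of level $l$ has at most $\tau_l=(q2^{l+2}+1)^{qr/2^l}$ tables. To
a table we attach the clause
\[
  E(\pi)=\{\,e_C \mid C\in G_i \text{ and }
  \lambda_\alpha(C,R)<\pi(\alpha,i)
  \text{ for some } \alpha\in[q],\ i\in I_\alpha\,\}.
\]

We claim that for every box $R$ of level $l$ and every
$A\subseteq\{\,e_C\mid C\in F\,\}$, the clause $A$ can be derived in at
most $Z_l$ steps from the binary clauses and the premises
$A\cup E(\pi)$, where $\pi$ ranges over the tables for $R$. Here
\begin{equation}\label{eq:cost}
  Z_L=O(m^q),\qquad Z_l=(2^q+1)\,\tau_{l+1}^{2^q}\,Z_{l+1}
  \quad\text{for } l<L.
\end{equation}
We prove the claim by downward induction on $l$.

\smallskip\noindent\textbf{Base case.}
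Let $R=\{i_1\}\times\dots\times\{i_q\}$. Let $H_\alpha$ be the set of
clauses $C\in G_{i_\alpha}$ such that $e_C\notin A$ and
$v_{i_\beta}\notin\pos(C)$ for all $\beta\neq\alpha$. The table with
$\pi(\alpha,i_\alpha)=1$ and all other entries $0$ supplies the premise
$A\cup\{\,e_C\mid C\in H_\alpha\,\}$. If some $H_\alpha$ is empty, we are
done. The sets $H_\alpha$ are pairwise disjoint, because $v_{i_\alpha}$
is a position of every clause in $H_\alpha$ and of no clause in the
others.

Take any $C_1\in H_1,\dots,C_q\in H_q$. They all survive $a^S$ for
$S=\{v_{i_1},\dots,v_{i_q}\}$, so no two of them clash on any of
$x_1,\dots,x_t$. As $F$ is $d$-hitting, two of them clash on a later
variable. Hence $A\cup\{\n{e_{C_1}},\dots,\n{e_{C_q}}\}$ is a weakening
of one of our binary clauses. Now for $j=q,\dots,1$ and all choices of
$C_1,\dots,C_{j-1}$, resolve $A\cup\{\,e_C\mid C\in H_j\,\}$ with the
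clauses $A\cup\{\n{e_{C_1}},\dots,\n{e_{C_j}}\}$, $C_j\in H_j$, to obtain
$A\cup\{\n{e_{C_1}},\dots,\n{e_{C_{j-1}}}\}$. After $O(m^q)$ steps we
arrive at $A$.

\smallskip\noindent\textbf{Inductive step.}
Halving every side of $R$ gives boxes $R_1,\dots,R_{2^q}$ of level $l+1$.
Let $\pi_1,\dots,\pi_{2^q}$ be any tables for them. For $i\in I_\alpha$,
exactly $2^{q-1}$ of the boxes $R_j$ contain $i$ in their $\alpha$-th
side. Define $\pi(\alpha,i)$ as the average of $\pi_j(\alpha,i)$ over
these boxes, rounded down to a multiple of $1/(q2^{l+2})$. Before
rounding, the left side of~\eqref{eq:table} for $\pi$ is the average of
the left sides for the $\pi_j$, which is at least $1-2^{-l-2}$. Rounding
loses at most $2^{-l-2}$, so $\pi$ is a table for $R$.

The number $\lambda_\alpha(C,R)$ is the average of
$\lambda_\alpha(C,R_j)$ over the same $2^{q-1}$ boxes. So if
$\lambda_\alpha(C,R)<\pi(\alpha,i)$, then
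$\lambda_\alpha(C,R_j)<\pi_j(\alpha,i)$ for one of them. Therefore
$E(\pi)\subseteq E(\pi_1)\cup\dots\cup E(\pi_{2^q})$, and
$A\cup E(\pi_1)\cup\dots\cup E(\pi_{2^q})$ is a weakening of a premise.
For $j=2^q,\dots,1$ and all choices of $\pi_1,\dots,\pi_{j-1}$, the
induction hypothesis for the box $R_j$ now derives
$A\cup E(\pi_1)\cup\dots\cup E(\pi_{j-1})$. For $j=1$ this is $A$. The
number of steps is within~\eqref{eq:cost}, and the claim is proved.

\smallskip\noindent\textbf{The whole box.}
Apply the claim to $R=[r]^q$ and $A=K(a)$. By~\eqref{eq:table}, each
table $\pi$ for $R$ has an entry $\pi(\alpha,i)\geq1/(2q)$.
By~\eqref{eq:sample}, every $C\in G_i$ has
$\lambda_\alpha(C,R)\leq2d\epsilon<1/(2q)$. So
\[
  K(a^{v_i})\subseteq K(a)\cup\{\,e_C\mid C\in G_i\,\}
  \subseteq K(a)\cup E(\pi),
\]
and all premises of the claim are obtained by at most $\tau_0$
weakenings. Finally,
\[
  \sum_{l=0}^{L}\log\tau_l
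  \leq qr\sum_{l\geq0}2^{-l}\log(q2^{l+2}+1)=O(r)=O(\log N),
\]
so $\tau_0$ and $Z_0$ are polynomial.
\end{proof}

From here until Section~\ref{sec:results} we can forget about resolution
and work with words and flips alone.

\section{Sparse Sets and Simple Words}\label{sec:families}

In this section we define the words from which all others will be
derived. Each of them is a \emph{simple} word with a \emph{sparse} set of
bits complemented. Both notions are designed so that their failure
provides a distribution for a flip, and our task here is to show that
there are only polynomially many objects of either kind.

Let $\kappa$ be the least positive integer with
$2^\kappa>16\,(24(\kappa+2))^{1/\epsilon}$. It depends only on $d$. Put
\[
  h=\lceil\epsilon^{-1}\log_{3/2}(3N)\rceil,\qquad k=\kappa h.
\]
Then $k=O(\log N)$ and $3N\leq2^h$. A clause $C\in F$ is \emph{close} to
a word $a$ if $|\sat(C,a)|\leq k$.

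\subsection{Guessing Sequences}

Our objects will be described by $O(\log N)$ positions, so the obvious
bound on their number is $N^{O(\log N)}$. We improve on it with an
adaptive variant of Shearer's entropy lemma~\cite{CGFS86}.

A \emph{guesser} $g$ for sequences of length $j$ consists of a set
$J_g\subseteq[j]$ and a rule which, for each $l\in J_g$, guesses the
$l$-th entry of a sequence from the first $l-1$ entries. It is
\emph{right} on a sequence if all these guesses are correct.

\begin{lemma}\label{lem:guess}
Let $\mathcal{U}$ be a finite set of sequences of length $j\geq1$, and
let $\Gamma$ be a finite set of guessers. Suppose that for every
$u\in\mathcal{U}$ and every probability distribution $\mu$ on $[j]$, some
$g\in\Gamma$ is right on $u$ and has $\mu(J_g)\geq\epsilon$. Then
$|\mathcal{U}|\leq|\Gamma|^{1/\epsilon}$.
\end{lemma}
\begin{proof}
The statement is clear if $|\mathcal{U}|\leq1$, so let
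$|\mathcal{U}|\geq2$. For $u\in\mathcal{U}$, let $P_l(u)$ be the
probability that a uniformly random member of $\mathcal{U}$ has $l$-th
entry $u_l$, given that it starts with $u_1,\dots,u_{l-1}$. Since
$\prod_l P_l(u)=1/|\mathcal{U}|$, the numbers
$-\log P_l(u)/\log|\mathcal{U}|$ form a distribution on $[j]$. Assign to
$u$ a guesser $g$ that the hypothesis provides for this distribution.
Then $\prod_{l\notin J_g}P_l(u)\geq|\mathcal{U}|^{\epsilon-1}$.

Now fix $g$ and build a random sequence from left to right. At
$l\in J_g$ take the guess of $g$, and at $l\notin J_g$ draw the next
entry with its conditional probability in $\mathcal{U}$. Give up if the
sequence ceases to be a prefix of a member of $\mathcal{U}$. Each $u$
assigned to $g$ is produced with probability at least
$|\mathcal{U}|^{\epsilon-1}$, so there are at most
$|\mathcal{U}|^{1-\epsilon}$ such $u$. Hence
$|\mathcal{U}|\leq|\Gamma|\,|\mathcal{U}|^{1-\epsilon}$.
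\end{proof}

\subsection{Sparse Sets}

\begin{definition}
A set $D\subseteq[|a|]$ is \emph{sparse} for the word $a$ if for every
probability distribution $\mu$ on $D$ there are a clause $C$ close to $a$
and a position $v\in[n]$ with $\mu(\sat(C,a)\cup\{v\})>\epsilon$.
\end{definition}

The empty set is sparse, and so is every subset of a sparse set.

\begin{lemma}\label{lem:sparse}
For every word $a$, only polynomially many sets are sparse for $a$.
\end{lemma}
\begin{proof}
The uniform distribution shows that a sparse set has at most
$(k+1)/\epsilon$ elements. Write the sparse sets of a given size $j\geq1$
as increasing sequences. Specify a guesser by a clause $C$ close to $a$,
a position $v$, a set $S\subseteq\sat(C,a)\cup\{v\}$, and a set
$J\subseteq[j]$ with $|J|=|S|$. At the indices in $J$ it guesses the
elements of $S$ in increasing order. For a sparse set $D$, we can take
$S=D\cap(\sat(C,a)\cup\{v\})$ and let $J$ be the set of indices of these
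elements in $D$. So Lemma~\ref{lem:guess} applies, and there are at most
$(mn2^{k+1+j})^{1/\epsilon}$ sparse sets of size $j$.
\end{proof}

\subsection{Simple Words}

We predict the bits of a word $c$ from left to right, using the clauses
as experts who vote on their own variables and abstain on all others.
This is the weighted-majority algorithm for
`specialists'~\cite{Blum97,FSSW97}.

Initially every clause of $F$ has weight $1$. At position $i$, each
clause with a literal on $x_i$ votes for the bit that falsifies this
literal. The \emph{predicted bit} is the one that receives the larger
total weight, and $0$ in case of a tie. If $c_i$ is the predicted bit,
the weights stay as they are. Otherwise $i$ is a \emph{mistake}, and we
multiply the weights of the clauses that voted for $c_i$ by $3/2$ and the
weights of those that voted against it by $1/2$.

Let $M(c)$ be the set of mistakes on $c$. The predicted bit at position
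$i$ depends only on $c_1,\dots,c_{i-1}$. So $c\mapsto M(c)$ is a
bijection between the words of length $t$ and the subsets of $[t]$, and a
prefix $c'$ of $c$ has $M(c')=M(c)\cap[|c'|]$.

\begin{definition}
A word $c$ is \emph{simple} if for every probability distribution $\mu$
on $M(c)$ there is a clause $C$ close to $c$ with
\[
  |\sat(C,c)\cap M(c)|\leq1
  \qquad\text{and}\qquad
  \mu(\pos(C))>\epsilon.
\]
\end{definition}

The empty word is simple, and so is every prefix of a simple word. In the
next lemma the exact bound matters, since we are going to take a union
bound over events of probability $2^{-k}$.

\begin{lemma}\label{lem:simple}
There are fewer than $2^{k-2h}$ simple words.
\end{lemma}
\begin{proof}
We first show that a simple word $c$ has at most $h$ mistakes. At a
mistake, the clauses that voted for $c_i$ weigh no more than those that
voted against it, so the total weight never exceeds $m$. If
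$|\sat(C,c)\cap M(c)|\leq1$, the final weight of $C$ is at least
$\frac13(3/2)^{|\pos(C)\cap M(c)|}$, and so
$|\pos(C)\cap M(c)|\leq\log_{3/2}(3m)$. The uniform distribution on
$M(c)$ now gives $|M(c)|\leq h$.

Fix a length $t$ and a number $j\in[h]$. Represent each simple word of
length $t$ with $j$ mistakes by the sequence $u_1<\dots<u_j$ of its
mistakes, and put $u_0=0$. Specify a guesser by
\begin{itemize}
\item a clause $C\in F$,
\item nonnegative integers $z_1,\dots,z_j$ with sum at most $k+h$, and
\item optionally, one index $l_0\in[j]$ with $z_{l_0}=0$, together with a
  position in $[n]$.
\end{itemize}
At $l_0$ it guesses the given position. At each $l$ with $z_l>0$ it forms
the word $\tilde c$ of length $t$ with
$M(\tilde c)=\{u_1,\dots,u_{l-1}\}$, and it guesses the $z_l$-th smallest
of those elements of $\sat(C,\tilde c)$ that exceed $u_{l-1}$ (or
anything, if there is no such element). It makes no other guesses.

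Let $c$ be one of our words, let $\mu$ be a distribution on $M(c)$, and
let $C$ be a clause as in the definition of a simple word. We exhibit a
guesser that is right on $c$ and guesses every $u_l\in\pos(C)$. At most
one such $u_l$ lies in $\sat(C,c)$, and we use the optional index for it.
For any other $u_l\in\pos(C)$, the word $\tilde c$ agrees with $c$ before
position $u_l$ and differs from it at $u_l$. So
$u_l\in\sat(C,\tilde c)$, and the guess is correct if we set
\[
  z_l=1+|\{\,i\in\sat(C,c)\mid u_{l-1}<i<u_l\,\}|.
\]
Set the remaining $z_l$ to $0$. As $C$ is close to $c$, the $z_l$ sum to
at most $k+h$.

The number of guessers is at most
\[
  m\,(hn+1)\binom{k+2h}{h}\leq 2^{3h}\,(3(\kappa+2))^h=(24(\kappa+2))^h.
\]
Apply Lemma~\ref{lem:guess} and sum over $t$ and $j$, noting that each
length has exactly one word without mistakes. Since
$(n+1)(h+1)\leq4^h$, the number of simple words is at most
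$\bigl(4\,(24(\kappa+2))^{1/\epsilon}\bigr)^h<(2^\kappa/4)^h=2^{k-2h}$.
\end{proof}

\section{Compression}\label{sec:compression}

For $0\leq t\leq n$, define
\[
  \XX_t=\{\,c^D \mid c \text{ is a simple word of length } t
  \text{ and } D \text{ is sparse for } c\,\}.
\]
By Lemmas~\ref{lem:sparse} and~\ref{lem:simple}, $\XX_t$ has polynomial
size. Our goal is to derive every word of length $t$ from $\XX_t$ by
polynomially many flips, where a word once derived may be used any number
of times.

Read backwards, such a derivation moves from the given word towards
$\XX_t$, and a long clause can block many moves at once. The remedy is to
move only in the direction of a random word. We show first that all such
moves can be undone, up to a sparse set of exceptions. This will allow us
to search with backtracking.

\subsection{Undoing Moves}

\begin{definition}
A word $y\in\{0,1\}^n$ is \emph{generic} for a word $a$ if every $C\in F$
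with $\sat(C,a)\subseteq\diff(a,y)$ is close to $a$.
\end{definition}

If $|p|\geq|a|$ and $C$ survives $p$, then
$\sat(C,a)\subseteq\diff(a,p)$. So for $y$ generic for $a$ we have:
\begin{equation}\label{eq:generic}
  \text{if $\diff(a,p)\subseteq\diff(a,y)$, then every clause that
  survives $p$ is close to $a$.}
\end{equation}

Call a word a \emph{candidate} if all its proper prefixes are simple.
Every simple word is a candidate, and every nonempty candidate is a
simple word followed by one bit.

\begin{lemma}\label{lem:generic}
For every word $a$ there is a word $y$ that is generic for $a$ and for
all candidates.
\end{lemma}
\begin{proof}
Let $\sigma\geq1$ be the number of simple words. At most $2\sigma+2$
words $c$ have to be considered. If $C$ is not close to $c$, a uniformly
random $y$ has $\sat(C,c)\subseteq\diff(c,y)$ with probability less than
$2^{-k}$. By Lemma~\ref{lem:simple}, the number of pairs $(C,c)$ is at
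most $m(2\sigma+2)\leq4m\sigma\leq2^{2h}\sigma<2^k$.
\end{proof}

\begin{lemma}\label{lem:undo}
Let $y$ be generic for $a$, and let $B\subseteq B'\subseteq\diff(a,y)$.
Then $a^{B'}$ can be derived by polynomially many flips from the words
$a^{B\cup D}$, where $D$ ranges over the subsets of $B'\setminus B$ that
are sparse for $a$.
\end{lemma}
\begin{proof}
Let $B'\setminus B=\{i_1,\dots,i_s\}$. Consider the pairs $(j,D)$ where
$0\leq j\leq s$ and $D\subseteq\{i_1,\dots,i_j\}$ can be made sparse for
$a$ by deleting at most one element. By Lemma~\ref{lem:sparse} there are
polynomially many pairs. Put
\[
  p(j,D)=a^{B\cup D\cup\{i_{j+1},\dots,i_s\}}.
\]
We derive all these words with at most one flip each, in order of
decreasing $j$ and, for equal $j$, of increasing $|D|$. This suffices,
because $p(0,\emptyset)=a^{B'}$.

If $D$ is sparse and $j=s$, then $p(j,D)$ is one of the given words. If
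$D$ is sparse and $j<s$, then $p(j,D)=p(j+1,D\cup\{i_{j+1}\})$ has been
derived already.

Suppose that $D$ is not sparse, as witnessed by the distribution $\mu$,
and write $p=p(j,D)$. Let $C$ be critical for $(p,v)$ with $v\in D$. Then
$C$ survives $p^v$, and so $C$ is close to $a$ by~\eqref{eq:generic}. At
every position in $\pos(C)\cap D$ other than $v$, the literal of $C$ is
false under $p$ and therefore true under $a$. Hence
\[
  \mu(\pos(C))\leq\mu(\sat(C,a)\cup\{v\})\leq\epsilon.
\]
So $D$ is spread at $p$, and a flip derives $p$ from the earlier words
$p^v=p(j,D\setminus\{v\})$, $v\in D$.
\end{proof}

\subsection{Searching for a Simple Word}

Given $a$, we now grow a simple word $c$ bit by bit. We do not move from
$a$ all the way to $c$. We change only those bits on which $c$ agrees
with the random word $y$, so that Lemma~\ref{lem:undo} remains available
in two directions. It can take us back to $a$ when we have to revise $c$,
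and it can take us on to $c$ when $c$ is complete.

\begin{theorem}\label{thm:compression}
Every word $a$ of length $t$ can be derived from $\XX_t$ by polynomially
many flips.
\end{theorem}
\begin{proof}
Take $y$ from Lemma~\ref{lem:generic}. For a candidate $c$ with
$|c|\leq t$, put
\[
  B(c)=\{\,i\leq|c| \mid a_i\neq c_i=y_i\,\}\subseteq\diff(a,y).
\]
A \emph{state} is a pair $(c,D)$, where $c$ is a candidate with
$|c|\leq t$ and $D\subseteq\diff(a,y)$ is sparse for $a$, such that the
word $p=a^{B(c)\cup D}$ satisfies
\begin{equation}\label{eq:state}
  p_u=c_u\neq y_u\qquad\text{for all } u\in M(c).
\end{equation}
We call $p$ the word of the state. By Lemmas~\ref{lem:sparse}
and~\ref{lem:simple}, there are polynomially many states. The empty word
and the empty set form a state whose word is $a$, so it is enough to
derive the words of all states.

Two facts hold for every state. First, $p$ agrees with $y$ on
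$B(c)\cup D$, so~\eqref{eq:state} gives
\begin{equation}\label{eq:mistakes}
  u\notin B(c)\cup D\quad\text{and}\quad a_u=c_u\neq y_u
  \qquad\text{for all } u\in M(c).
\end{equation}
Second, let $i\leq|c|$ and $c_i=y_i$. Either $a_i=y_i$ and bit $i$ is not
complemented, or $i\in B(c)$. In both cases $p_i=c_i$, and so
\begin{equation}\label{eq:between}
  \diff(c,p)\subseteq\diff(c,y).
\end{equation}

Order the words by letting $c\prec c'$ if $c$ is a proper prefix of $c'$,
or if the first position where they differ is a mistake on $c$. This is a
linear order: it is the preorder of the binary tree of words in which the
predicted child is visited last. We treat the states $(c,D)$ in
decreasing order of $c$, and we spend polynomially many flips on each.

\smallskip\noindent\textbf{Case 1: $c$ is simple and $|c|=t$.}
By~\eqref{eq:between}, $p=c^{B'}$ for some $B'\subseteq\diff(c,y)$. Since
$y$ is generic for $c$, Lemma~\ref{lem:undo}, applied to $c$ with
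$B=\emptyset$, derives $p$ from $\XX_t$.

\smallskip\noindent\textbf{Case 2: $c$ is simple and $|c|<t$.}
Let $i=|c|+1$. We extend $c$ by one bit to a candidate $c'$. If
$p_i\neq y_i$, we append $p_i$. Then $B(c')=B(c)$, and the condition
in~\eqref{eq:state} holds at $i$ whether or not $i$ is a mistake. If
$p_i=y_i$, we append the predicted bit. Then $M(c')=M(c)$, and if
$i\in B(c')$, then $p_i\neq a_i$, so that $i\in D$. Either way,
$B(c')\cup D=B(c)\cup D$, and $(c',D)$ is a state with the same word $p$.
As $c\prec c'$, this word has been derived already.

\smallskip\noindent\textbf{Case 3: $c$ is not simple.}
Let the distribution $\mu$ on $M(c)$ witness this. Let $C$ be critical
for $(p,u)$ with $u\in M(c)$. By~\eqref{eq:state}
and~\eqref{eq:between}, $\diff(c,p^u)\subseteq\diff(c,y)$. As $C$
survives $p^u$ and $y$ is generic for $c$, the clause $C$ is close to
$c$. Moreover, $p$ and $c$ agree on $M(c)$, so
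$\sat(C,c)\cap M(c)=\{u\}$. The choice of $\mu$ now gives
$\mu(\pos(C))\leq\epsilon$. Thus $M(c)$ is spread at $p$, and it remains
to derive $p^u$ for each $u\in M(c)$.

Fix $u\in M(c)$ and let $c'=c_1\dots c_{u-1}y_u$. This is a candidate,
because its proper prefixes are proper prefixes of $c$. Since $u$ is a
mistake on $c$ and $y_u\neq c_u$, the last bit of $c'$ is the predicted
one. So $c\prec c'$ and $M(c')=M(c)\cap[u-1]$. Put
$B'=B(c)\cup D\cup\{u\}$. By~\eqref{eq:mistakes}, we have $p^u=a^{B'}$
and
\[
  B(c')=(B(c)\cap[u-1])\cup\{u\}\subseteq B'\subseteq\diff(a,y).
\]
Lemma~\ref{lem:undo} derives $p^u$ from words $a^{B(c')\cup D'}$ with
$D'\subseteq B'$ sparse for $a$. By~\eqref{eq:mistakes}, $B'$ is disjoint
from $M(c')$. So at each $v\in M(c')$ these words carry the bit
$a_v=c'_v\neq y_v$. Hence every $(c',D')$ is a state, and its word has
been derived already.
\end{proof}

\section{Short Refutations}\label{sec:results}

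We can now put the pieces together.

\begin{theorem}\label{thm:main}
For every fixed $d\geq1$ the following holds. If $F$ is an unsatisfiable
$d$-hitting formula with $m$ clauses and $n$ variables, then for every
order of the variables, the Tseitin encoding $\enc{F}$ has a resolution
refutation of length $(m+n+1)^{O(1)}$, with an exponent that depends only
on $d$. Such a refutation can be constructed in deterministic polynomial
time. If $F$ is hitting, the length is polynomial in $m$.
\end{theorem}
\begin{proof}
For $t=n,n-1,\dots,0$ we derive $K(a)$ for all $a\in\XX_t$. For $t=n$
this is Lemma~\ref{lem:basic}(i). Let $t<n$ and $a\in\XX_t$. By
Theorem~\ref{thm:compression}, polynomially many flips derive $a0$ and
$a1$ from $\XX_{t+1}$. Lemma~\ref{lem:flip} turns these flips into
resolution derivations of $K(a0)$ and $K(a1)$, and
Lemma~\ref{lem:basic}(ii) gives $K(a)$. The set $\XX_0$ consists of the
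empty word, so Lemma~\ref{lem:basic}(iii) completes the refutation. Each
$\XX_t$ has polynomial size, and so the total length is polynomial. If
$F$ is hitting, then $n<m$.

It remains to check the running time. Whether a set is sparse, or a word
is simple, is a question about the feasibility of a linear program of
polynomial size in the unknowns $\mu(v)$. The sparse sets for a word are
closed under subsets, and the simple words are closed under prefixes. So
both families can be listed in polynomial time by adding one element or
one bit at a time. The word $y$ of Lemma~\ref{lem:generic} is found by
the method of conditional expectations: there are polynomially many bad
events, each prescribes the values of some bits of $y$, and their
probabilities sum to less than~$1$. The sample in Lemma~\ref{lem:flip} is
chosen greedily. All remaining steps run through explicit lists of
polynomial length.
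\end{proof}

Clause-learning SAT solvers with restarts and nondeterministic decisions
polynomially simulate resolution~\cite{PipatsrisawatDarwiche11}, so in
that model they too refute $\enc{F}$ in polynomial time. We do not claim
this for any practical decision heuristic.

\subsection{Refutations without New Variables}

The lines of the proof system $\Res(w)$~\cite{Krajicek01} are
disjunctions of conjunctions of at most $w$ literals. Besides the input
clauses, it has the axioms $\ell\vee\n{\ell}$, weakening, and, for
$j\leq w$, the rules
\[
  \frac{A\vee\ell_1\quad\cdots\quad A\vee\ell_j}
       {A\vee(\ell_1\wedge\dots\wedge\ell_j)}
  \qquad\text{and}\qquad
  \frac{A\vee(\ell_1\wedge\dots\wedge\ell_j)\qquad
        A'\vee\n{\ell_1}\vee\dots\vee\n{\ell_j}}
       {A\vee A'}\,.
\]
The second rule is called \emph{cut}. Without a bound on $w$ we speak of
\emph{DNF-resolution}. It is a fragment of bounded-depth Frege whose
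lines have depth two. Size is measured in symbols.

\begin{corollary}\label{cor:resw}
Fix $d\geq1$. Every unsatisfiable $d$-hitting formula $F$ whose clauses
have at most $w$ literals has a $\Res(w)$ refutation of size polynomial
in the size of $F$, with an exponent that does not depend on $w$. It can
be constructed in polynomial time.
\end{corollary}
\begin{proof}
We use the standard correspondence between $\Res(w)$ and resolution with
variables for conjunctions~\cite{AtseriasBonet04}. We may assume that
$\bot\notin F$. Take the refutation of $\enc{F}$ from
Theorem~\ref{thm:main}, and restrict it by setting each $s_{C,|C|}$ to
$0$. For $C=\{\ell_1,\dots,\ell_{|C|}\}$ and $j<|C|$, replace
\[
  s_{C,j}\ \text{ by }\ \ell_{j+1}\vee\dots\vee\ell_{|C|}
  \qquad\text{and}\qquad
  \n{s_{C,j}}\ \text{ by }\ \n{\ell_{j+1}}\wedge\dots\wedge\n{\ell_{|C|}}.
\]
Every clause becomes a line of $\Res(w)$, and every resolution step
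becomes a cut. The axiom $\{s_{C,0}\}$ becomes $C$. Every other axiom
becomes a line that contains a conjunction of one or more literals
together with the complements of all these literals. Such a line follows
from axioms $\ell\vee\n{\ell}$ by weakening and one application of the
first rule.
\end{proof}

Filmus et al.~\cite{FHRSV24} defined the following proof systems. A
$\Hitting[d]$ refutation of an arbitrary formula $G$ is an unsatisfiable
$d$-hitting formula each of whose clauses contains a clause of $G$, and
\Hitting{} is the case $d=1$. The system \HittingRes{} has weakening and,
for every unsatisfiable hitting formula $\{H_1,\dots,H_j\}$, the rule
that derives $C_1\cup\dots\cup C_j$ from
$C_1\cup H_1,\dots,C_j\cup H_j$. One system \emph{p-simulates} another if
refutations in the second can be translated in polynomial time into
refutations of the same formula in the first.

\begin{corollary}\label{cor:simulation}
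DNF-resolution, and hence bounded-depth Frege, p-simulates \Hitting,
\HittingRes, and $\Hitting[d]$ for every fixed $d$.
\end{corollary}
\begin{proof}
For $\Hitting[d]$, derive the clauses of the $d$-hitting formula by
weakening and apply Corollary~\ref{cor:resw}. For an inference of
\HittingRes, take the refutation of $\{H_1,\dots,H_j\}$ given by
Corollary~\ref{cor:resw} and add the literals of $C_1\cup\dots\cup C_j$
to every line. The initial lines become weakenings of premises or of
axioms, all steps remain valid, and the last line becomes the conclusion.
\end{proof}

\section{Conclusion}

The natural proof that a hitting formula is unsatisfiable is an exact
count, but a short refutation does not have to reproduce it. Ours uses
unsatisfiability only to look up a falsified clause for each of
polynomially many assignments. Everything else follows from the clashes
between clauses, through a local rule whose justification is coarse
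enough for resolution. The only thing added to the formula is a name for
each tail of each clause.

The hypothesis cannot be relaxed very far. Every formula with $m$ clauses
is $m$-hitting, so some dependence on $d$ is unavoidable. Nor can
disjointness be replaced by a signed identity between subcubes, as the
bijective pigeonhole principle shows.

Several questions remain. Our exponent is large, and we have made no
attempt to optimise it; a small one would make the construction
interesting for producing certificates. We also rely on all clauses being
chained along the same order, and we do not know whether arbitrary
bracketings would do. Finally, Corollary~\ref{cor:resw} shows that
conjunctions of logarithmic length suffice for hitting formulas with
clauses of logarithmic length. Do they suffice for all hitting formulas?

\end{document}
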